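# Sharp Computational Thresholds for Maximum Likelihood Learning from Weakly Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood learning of a fully connected Ising model is intractable in general, and becomes tractable if the parameters are confined to a fast-mixing set. This paper asks which *data* need no such constraint. For arbitrary binary data with weak pairwise correlations, the answer is a sharp threshold. Let $a$ bound the means and let $\Lambda$ bound the top eigenvalue of the correlation matrix. If $1/\Lambda>1-(1-a^2)\operatorname{artanh}(a)/a$, then annealed gradient descent with Gibbs sampling is a fully polynomial randomized approximation scheme for the unconstrained maximum likelihood solution. If the inequality is reversed, no such scheme exists unless NP = RP. Conditional inference in the fitted model has a second, strictly smaller threshold, $\Lambda=1/a^2$. Between the two, the model can be learned and sampled efficiently, but conditioning on evidence is NP-hard. The proof also identifies when the classical mean-field inversion formula is correct.

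## 1 Introduction

Fitting an Ising model by maximum likelihood means matching the means and pairwise correlations of the data. This is intractable in the worst case [1, 2]. If the data are drawn from an Ising model, its parameters can be recovered by other means, from full samples [3, 4] or from higher moments [5]. On arbitrary data, those methods need not return the maximum likelihood solution.

Domke [6] handles arbitrary data by restricting the model. Given a convex set of parameters on which Markov chain Monte Carlo (MCMC) mixes quickly, he obtains a fully polynomial randomized approximation scheme (FPRAS) for the best parameters in that set. Two questions remain. Can one tell from the data that the unconstrained solution mixes quickly, so that nothing is lost? And does efficient learning stop where tractable inference stops?

This paper answers both questions for weakly correlated data, in which each variable has a small sum of squared correlations with the others. Weak pairwise correlations are common in applications such as neural recordings, and they can add up to strong collective effects [7]. Rostami et al. [8] observed that models fitted to such data can become bimodal, and that MCMC learning then fails.

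We find two thresholds on the top eigenvalue of the correlation matrix. For means at most $a$ in magnitude, they are
$$\Lambda_{\rm inf}(a)=\frac1{a^2},\qquad \Lambda_{\rm learn}(a)=\Big(1-\frac{(1-a^2)\operatorname{artanh}a}{a}\Big)^{-1}>\Lambda_{\rm inf}(a).$$
Conditional inference in the fitted model is tractable below the first and NP-hard above it. Learning is tractable below the second and NP-hard above it. Nothing is assumed about how the data were generated, and the correlations may have any signs.

The main difficulty lies between the thresholds, where the fitted model can have metastable states. We write it as a mixture of fast-mixing models and show that the mixing density, although not log-concave, is proportional to a strongly log-concave density on almost all of its mass.

## 2 Setup

The main symbols are collected here.

- $N\ge2$: number of variables, with $x\in\{-1,1\}^N$.
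- $\theta=(h,J)$: fields and couplings. $J$ is symmetric with zero diagonal and rows $J_i$.
- $t(x)$: the statistics $x_i$ and $x_ix_j$ for $i<j$. Their average over the data is $\bar t$.
- $m,\Sigma$: mean and covariance of the data.
- $V=\operatorname{diag}(1-m_i^2)$ and $R=V^{-1/2}\Sigma V^{-1/2}$: variances and correlation matrix.
- $\rho^2=\max_i\sum_{j\ne i}\Sigma_{ij}^2$: strength of the correlations.
- $|\cdot|$ and $\|\cdot\|$: Euclidean and spectral norms. Also, $\operatorname{row}(J)=\max_i|J_i|$.

The model and its negative log-likelihood are
$$p_\theta(x)=\exp\big(h\cdot x+\tfrac12x^TJx-A(\theta)\big),\qquad f(\theta)=A(\theta)-\theta\cdot\bar t .$$
The unconstrained minimizer is $\theta^*=(h^*,J^*)$. An FPRAS for learning runs in time polynomial in the input size and $1/\epsilon$. With probability at least $3/4$, it returns $\hat\theta$ with $|\hat\theta-\theta^*|\le\epsilon$ and $f(\hat\theta)\le f(\theta^*)+\epsilon$.

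The *mean-field couplings* of the data are
$$J^{\rm MF}=V^{-1}-\Sigma^{-1}.$$
For $s\in[0,1]$, let $\Sigma_s$ be $(V^{-1}-sJ^{\rm MF})^{-1}$ with its diagonal replaced by that of $V$. Let $\bar t_s$ be the moment vector with mean $m$ and covariance $\Sigma_s$. This path leads from independent variables to $\bar t_1=\bar t$.

**Algorithm 1.**

- Set $\theta_0=(\operatorname{artanh}m,\,0)$ and $L=N^2$.
- For $k=1,\dots,K$:
  - Draw $x^1,\dots,x^M$ independently. Each starts from the product distribution $p_{\theta_0}$ and receives $v$ Gibbs updates under each of $\theta_1,\dots,\theta_{k-1}$ in turn.
  - Set $\theta_k=\theta_{k-1}-\frac1L\big(\frac1M\sum_it(x^i)-\bar t_{k/K}\big)$.
- Output $\theta_K$.

This is the gradient method of [6], with annealing in place of projection.

## 3 Background

### 3.1 Mixing times

A Gibbs update resamples one uniformly chosen variable. Define
$$\mathcal E_p(\varphi)=\sum_i\mathbb E_p\operatorname{Var}_p(\varphi\mid x_{-i}).$$
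A *Poincaré inequality* $\operatorname{Var}_p\varphi\le P\,\mathcal E_p(\varphi)$ gives the chain a spectral gap of at least $1/(PN)$. A *weak Poincaré inequality* has the form
$$\operatorname{Var}_p\varphi\le C\big(W\mathcal E_p(\varphi)+W^{-\gamma}\max|\varphi|^2\big)\quad\text{for all }W\ge1. \tag{1}$$
It permits slow mixing from the worst start but still suffices for annealing, an approach developed by Huang et al. [9].

Gibbs sampling mixes quickly when the eigenvalues of $J$ span an interval of length less than one [10]. Guo, Spielman and Zhang [11] give a one-sided criterion in terms of the top eigenvalue of the entrywise $\tanh J$. Lemma 7 below is a weak form of that criterion, with a separate proof. Paliy and Sohn [12] study mixing within a phase. All these conditions concern the parameters, which a learner does not know.

The Gaussian mixture representation used below is the Hubbard–Stratonovich transform. Our use of it for functional inequalities follows [13, 14], and our treatment of a few large eigenvalues follows [15].

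### 3.2 Mean-field inversion

The estimate $J^*\approx J^{\rm MF}$ is a standard heuristic [16, 17], known to fail when several phases are present [18]. The following definition expresses the absence of a competing phase. Let $\operatorname{kl}(a'\|a)$ be the KL-divergence between $\pm1$ variables with means $a'$ and $a$. Call a symmetric matrix $J$ **$\sigma$-stable** if
$$\sum_i\operatorname{kl}(m_i+z_i\|m_i)\ \ge\ \tfrac12z^T(J+\sigma I)z\quad\text{whenever }m+z\in[-1,1]^N. \tag{2}$$
For $\sigma>0$, this says that if the fields make $m$ a stationary point of the mean-field objective, then $m$ is its global optimum, with quadratic margin. A similar requirement appears in Heinemann and Globerson's study of Bethe learning [19].

Put $\beta(a)=\operatorname{artanh}(a)/a$, with $\beta(0)=1$. The Kearns–Saul inequality [20], in the dual form proved in [21], is
$$\operatorname{kl}(a+z\|a)\ge\tfrac12\beta(a)z^2 .$$
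It gives a spectral test for stability:
$$J+\sigma I\preceq\operatorname{diag}(\beta(m_i))\quad\Longrightarrow\quad J\text{ is }\sigma\text{-stable}. \tag{3}$$

### 3.3 Computational thresholds

Sharp thresholds are known for inference in a *given* model, in terms of its fugacity [22, 23], its spectrum [24] or a fixed magnetization [25]. Our hardness proofs use Curie–Weiss blocks as gadgets, as in [24]. The extra requirement here is to produce a data set with a controlled spectrum. We know of no earlier sharp threshold for maximum likelihood in terms of the data.

## 4 Main Results

Complete proofs are in the appendix. Throughout, $\delta\in(0,1)$ is fixed. The constants $c,C>0$ depend only on the fixed parameters of each statement.

### 4.1 The two thresholds

Let $\mathcal D(a,\Lambda)$ consist of all data sets with
$$\max_i|m_i|\le a,\qquad \tfrac12I\preceq R\preceq\Lambda I,\qquad\rho\le1/\log N,$$
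and with $N$ larger than a constant depending on $a$ and $\Lambda$.

**Theorem 1.** *Fix $a\in(0,1)$ and $\Lambda>1$. The following hold on $\mathcal D(a,\Lambda)$.*

1. *If $\Lambda<\Lambda_{\rm learn}(a)$, then $\theta^*$ exists and Algorithm 1 is an FPRAS for learning. Also, $p_{\theta^*}$ can be sampled to total variation error $\epsilon$ in time polynomial in $N/\epsilon$.*
2. *If $\Lambda>\Lambda_{\rm learn}(a)$, there is no FPRAS for learning unless NP = RP.*
3. *If $\Lambda<\Lambda_{\rm inf}(a)$, then $p_{\theta^*}$ conditioned on the values of any set of variables can be sampled to error $\epsilon$ in time polynomial in $N/\epsilon$.*
4. *If $\Lambda>\Lambda_{\rm inf}(a)$, there is a constant $\epsilon_0>0$ such that conditional marginals of $p_{\theta^*}$ cannot be estimated within $\epsilon_0$ in randomized polynomial time unless NP = RP.*

*Parts 2 and 4 hold even if $\theta^*$ is promised to exist and $\rho^2\le N^{-1/2}$.*

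Parts 2 and 4 are proved in Appendix F. Parts 1 and 3 follow from Theorems 2 and 4 below. Indeed, for diagonal $T$,
$$V^{1/2}(T-J^{\rm MF})V^{1/2}=R^{-1}-(I-VT).$$
The entries of $I-VT$ are $1/\Lambda_{\rm inf}(|m_i|)$ when $T=I$, and $1/\Lambda_{\rm learn}(|m_i|)$ when $T=\operatorname{diag}(\beta(m_i))$. Both increase with $|m_i|$, the second being $\sum_{j\ge1}2m_i^{2j}/(4j^2-1)$. So $T-J^{\rm MF}\succeq\delta I$ below the corresponding threshold, for some $\delta=\delta(a,\Lambda)$. Part 1 then uses (3).

### 4.2 Stable data

The learning algorithm needs only stability, whether or not the spectral test certifies it.

**Theorem 2.** *Suppose that $\Sigma\succeq\delta I$, that $J^{\rm MF}$ is $\delta$-stable, and that $\rho^2\le c/\log N$. Then $\theta^*$ exists and*
$$\|J^*-J^{\rm MF}\|\le C\rho .$$
*With $K,M,v\le(N/\epsilon)^C$, Algorithm 1 is an FPRAS for learning. Its sampler, continued through $\theta_K$, is within $\epsilon$ of $p_{\theta^*}$ in total variation.*

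*Proof sketch.* Follow the exact solution along $\bar t_s$, assuming provisionally that its couplings are near $sJ^{\rm MF}$. Write the model as a mixture of fast-mixing models with mixing density proportional to $e^{-F}$. At typical points, stability shows that $F$ lies above a tangent paraboloid *everywhere*. The supremum of these paraboloids is strongly convex, and Gaussian isoperimetry shows that it defines almost the same distribution as $F$. This gives (1) and a linear response estimate, which in turn improve the provisional assumptions. By continuity, they never fail. ∎

Up to an arbitrarily small margin, stability is also necessary for mean-field inversion to be correct.

**Theorem 3.** *Suppose that $\delta I\preceq\Sigma\preceq I/\delta$ and $\rho\le c$. If $\theta^*$ exists and $\|J^*-J^{\rm MF}\|\le c$, then $J^{\rm MF}$ is $(-\delta)$-stable.*

### 4.3 Fast-mixing solutions

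For the smaller threshold, the bound on $\rho$ does not depend on $N$. Moreover, any fixed number of directions may exceed both thresholds.

**Theorem 4.** *Fix an integer $d\ge0$. Suppose that $\delta I\preceq\Sigma\preceq I/\delta$, that at most $d$ eigenvalues of $J^{\rm MF}$ exceed $1-\delta$, and that $\rho\le c$. Then $\theta^*$ exists, there is an FPRAS for learning, and every conditional distribution of $p_{\theta^*}$ can be sampled to error $\epsilon$ in time polynomial in $N/\epsilon$.*

*If $d=0$, then Algorithm 1 is such an FPRAS, $\|J^*-J^{\rm MF}\|\le C\rho$, and Gibbs sampling on $p_{\theta^*}$ has spectral gap at least $c/N$ under every conditioning.*

*Proof sketch.* The best estimate of $x$ from the Gaussian mixing variable is at least as good as the best linear one. This gives $J\preceq sJ^{\rm MF}+C\rho I$ along the path, so the model has at most $d$ slow directions. These are handled by enumeration. ∎

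## 5 Discussion

When $d=0$, Theorem 4 gives a certificate, computed from the data alone, that the unconstrained solution lies in the convex fast-mixing set of Lemma 7. Restricting the parameters to that set, as in [6], then costs nothing.

Between the thresholds, that strategy cannot always recover the solution if the constraint set is to support conditional inference. Learning remains tractable because it only needs samples from the phase that contains the data. For unbiased data, with $m=0$, the spectral conditions allow any fixed $\Lambda$, provided $\rho$ is small enough.

## 6 Example

Suppose all means equal $a$ and all correlations equal $(\Lambda-1)/N$. For large $N$, the mean-field fit is a Curie–Weiss model with inverse temperature $\beta_0=(1-1/\Lambda)/(1-a^2)$ and field $\operatorname{artanh}a-\beta_0a$. At $\Lambda_{\rm inf}$, the value $\beta_0$ reaches one. At $\Lambda_{\rm learn}$, the field changes sign, so that the opposite phase takes over.

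| $a$ | $\Lambda_{\rm inf}$ | $\Lambda_{\rm learn}$ |
|---|---|---|
| 0.2 | 25 | 37.2 |
| 0.5 | 4 | 5.68 |
| 0.9 | 1.23 | 1.45 |

The recording on which MCMC learning failed in [8] has 159 neurons, mean activity $0.0499$ and mean correlation $0.00319$. This corresponds to $a\approx0.9$ and $\Lambda\ge1.50$, just above the learning threshold. The comparison is only illustrative, since $N$ is small and the rates differ between neurons.

## 7 Conclusions

The analysis has several limitations. We were unable to remove the factor $\log N$ from Theorem 2. It ensures that, with high probability, no variable lies in a competing phase. The constants are not optimized, and the exponent of the running time in Theorem 2 depends on $\delta$. The hardness of inference uses worst-case evidence. Finally, the results concern binary variables with all pairs modeled. Larger alphabets, prescribed graphs and the behavior exactly at the thresholds remain open.

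# Appendix

## A Background

For vectors and matrices, $O(\cdot)$ refers to the Euclidean and spectral norms. Constants never depend on $N$ or on the small parameter $\eta$. Three standard facts are used.

**Strong log-concavity.** If $F-\gamma|\cdot|^2/2$ is convex, the distribution proportional to $e^{-F}$ is a $\gamma^{-1/2}$-Lipschitz image of the standard Gaussian [26]. Consequently:

- $\operatorname{Var}\varphi\le\gamma^{-1}\mathbb E|\nabla\varphi|^2$.
- An $\ell$-Lipschitz function is sub-Gaussian with variance proxy $\ell^2/\gamma$.
- A set of measure $\Phi(y)$ has a $\tau$-neighborhood of measure at least $\Phi(y+\sqrt\gamma\tau)$, where $\Phi$ is the normal distribution function.

**Moment matching.** The map $\nabla A$ is a diffeomorphism onto the interior of the convex hull of the vectors $t(x)$ [27]. Since $|t(x)|\le N$, we have $\nabla^2A=\operatorname{Cov}(t)\preceq N^2I$ and $|\log(p_\theta/p_{\theta'})|\le2N|\theta-\theta'|$.

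**Comparison.** We can write
$$\operatorname{Var}_p\varphi=\min_{y\in\mathbb R}\mathbb E_p(\varphi-y)^2,\qquad \mathcal E_p(\varphi)=\sum_i\min_\psi\mathbb E_p(\varphi-\psi(x_{-i}))^2 .$$
Both are therefore concave in $p$, and both grow by at most a factor $C$ if all probabilities do. Also $\mathcal E_p(\varphi)\le\mathbb E_p|\partial\varphi|^2$, where $\partial_j\varphi$ is half the difference between the values of $\varphi$ at $x_j=1$ and $x_j=-1$.

## B Preliminary Results

Let $p=p_{h,J}$. Suppose $J=B+S^2$ up to a diagonal matrix, with $S$ symmetric and $B$ of zero diagonal. Draw $x\sim p$, and let $g$ be $Sx$ plus an independent standard Gaussian vector.

Given $g$, the law of $x$ is the Ising model $\nu_g=p_{h+Sg,B}$. Denote its log-partition function, mean and covariance by $\Psi(g)$, $\mu(g)$ and $\Gamma(g)$. The law $\pi$ of $g$ is proportional to $e^{-F}$, where
$$F(g)=\tfrac12|g|^2-\Psi(g),\qquad\nabla\Psi=S\mu,\qquad\nabla^2F=I-S\Gamma S .$$

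**Lemma 5.** *Suppose $\Gamma(g)\preceq\chi I$ for all $g$, and let $\pi'$ be $\gamma$-strongly log-concave. Then $p'=\int\nu_g\,d\pi'$ satisfies*
$$\operatorname{Var}_{p'}\varphi\le\big(1+\chi\|S\|^2/\gamma\big)\int\operatorname{Var}_{\nu_g}\varphi\,d\pi' .$$

*Proof.* The gradient of $g\mapsto\mathbb E_{\nu_g}\varphi$ is $S\operatorname{Cov}_{\nu_g}(x,\varphi)$. By Cauchy–Schwarz, its squared norm is at most $\chi\|S\|^2\operatorname{Var}_{\nu_g}\varphi$. Combine the law of total variance with the Poincaré inequality for $\pi'$. ∎

**Lemma 6 (linear response).** *Let $\|J\|\le\kappa$ and $\operatorname{row}(J)\le\eta\le1$. Suppose that $p_{h,J}$ satisfies*
$$\operatorname{Var}\varphi\le P\big(\mathbb E|\partial\varphi|^2+\eta^2\max_x|\partial\varphi|^2\big)\quad\text{for all }\varphi. \tag{4}$$
*Let $\mu,\Gamma$ be its mean and covariance, and put $b=h+J\mu$ and $D=\operatorname{diag}(\operatorname{sech}^2b_i)$. Then, with constants depending on $\kappa$ and $P$,*
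$$\mu_i=\tanh b_i+O(\eta),\qquad\Gamma=D+DJ\Gamma+O(\eta).$$

*Proof.* Applying (4) to linear functions gives $\Gamma\preceq2PI$. So the local field $y_i=h_i+J_i\cdot x$ has mean $b_i$ and variance at most $2P\eta^2$. The identity $\mathbb E[x_i\mid x_{-i}]=\tanh y_i$ gives the first claim. It also gives
$$\operatorname{Cov}(x_i-\tanh y_i,\ x_j)=\mathbf 1[i=j]\,\mathbb E\operatorname{sech}^2y_i .$$
Write $\tanh y_i=\tanh b_i+D_{ii}(y_i-b_i)+e_i$. Then
$$\Gamma=\operatorname{diag}(\mathbb E\operatorname{sech}^2y_i)+DJ\Gamma+\operatorname{Cov}(e,x),$$
and the first term is $D+O(\eta)$.

Put $w_i=\operatorname{sech}^2y_i-D_{ii}$. Since $|\tanh''|\le1$, we have $|w_i|\le\min(1,|y_i-b_i|)$ and $|\partial_je_i-J_{ij}w_i|\le J_{ij}^2$. The symmetric matrix $(J_{ij}^2)$ has row sums at most $\eta^2$, and hence norm at most $\eta^2$. For a unit vector $u$, it follows that
$$|\partial(u\cdot e)|\le\kappa\Big(\sum_iu_i^2w_i^2\Big)^{1/2}+\eta^2 .$$
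This is $O(1)$ everywhere and has mean square $O(\eta^2)$. By (4), $\operatorname{Var}(u\cdot e)=O(\eta^2)$. Cauchy–Schwarz now gives $\operatorname{Cov}(e,x)=O(\eta)$. ∎

**Lemma 7 (a fast-mixing set).** *Fix $\kappa>0$ and $\sigma\in(0,1)$. Suppose $\|J\|\le\kappa$, $J\preceq(1-\sigma)I$ and $\operatorname{row}(J)\le\eta\le c$. Then for every $h$, the model $p_{h,J}$ satisfies*
$$\operatorname{Var}\varphi\le C\mathcal E(\varphi),\qquad\Gamma=(D^{-1}-J)^{-1}+O(\eta).$$

*Proof.* Let $\chi(s)=\sup_h\|\operatorname{Cov}(p_{h,sJ})\|$, so that $\chi(0)=1$. This function is continuous, since changing $s$ by $\tau$ changes log-probabilities by at most $\kappa N|\tau|$ for every $h$.

Suppose $\chi\le2/\sigma$ on $[0,s]$, where $s\le1$. Let $\ell=\lceil8\kappa/\sigma\rceil$ and $S^2=s(J+\kappa I)/\ell$, so that $\|S\|^2\le\sigma/4$. For $1\le j\le\ell$, a model with couplings $jsJ/\ell$ is a mixture of models with couplings $(j-1)sJ/\ell$, and $\nabla^2F\succeq I/2$. By Lemma 5 and concavity of $\mathcal E$, each such step at most doubles the Poincaré constant. Product distributions have constant one, so $p_{h,sJ}$ has constant at most $2^\ell$.

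Lemma 6 now gives $(I-sDJ)\Gamma=D+O(\eta)$. The matrix $G=(D^{-1}-sJ)^{-1}$ has norm at most $1/\sigma$, and $(I-sDJ)^{-1}=I+sGJ$. Hence $\Gamma=G+O(\eta)$, and $\chi(s)\le1/\sigma+C\eta<2/\sigma$. By continuity, $\chi$ never reaches $2/\sigma$, so the argument applies at $s=1$. ∎

For $J$ with $\|J\|\le\kappa$ and $\operatorname{row}(J)\le\eta\le c(\kappa)$, define the **standard decomposition** by
$$S=J/\sqrt2,\qquad B=J-S^2+\operatorname{diag}(S^2).$$
Since $y-y^2/2\le1/2$, we have $B\preceq\frac23I$. Both $S$ and $B$ have bounded norm and rows of norm $O(\eta)$. Thus Lemmas 6 and 7 apply to every $\nu_g$, even if $p$ itself mixes slowly. Write
$$b(g)=h+Sg+B\mu(g),\qquad a(g)=\tanh b(g),\qquad D_g=\operatorname{diag}(1-a_i(g)^2).$$

**Lemma 8.** *In the standard decomposition, each $\mu_i$ is $C\eta$-Lipschitz. Moreover, for all $g$ and $\Delta$,*
$$F(g+\Delta)-F(g)-\nabla F(g)\cdot\Delta=\tfrac12|\Delta|^2-\max_z\{\Delta\cdot Sz-G_g(z)\}+O(\eta|\Delta|^2), \tag{5}$$
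*where $z$ ranges over $a(g)+z\in[-1,1]^N$ and*
$$G_g(z)=\sum_i\operatorname{kl}(a_i(g)+z_i\|a_i(g))-\tfrac12z^TBz .$$

*Proof.* The gradient of $\mu_i$ is column $i$ of $S\Gamma$. Transposing Lemma 6 gives $S\Gamma=SD_g+S\Gamma BD_g+O(\eta)$, and each term has columns of norm $O(\eta)$.

Let $u=S\Delta$, and let a subscript $\tau\in[0,1]$ denote evaluation at $g+\tau\Delta$. Put $z_\tau=a_\tau-a_0$. Then $\dot\mu_\tau=\Gamma u$ and $\dot z_\tau=D(u+B\Gamma u)$. By Lemma 6 these differ by $O(\eta|u|)$, and both are $O(|u|)$. Therefore
$$\nabla G_g(z_\tau)=b_\tau-b_0-Bz_\tau=\tau u+O(\eta|u|).$$
Integrating by parts,
$$\begin{aligned}\Psi(g+\Delta)-\Psi(g)-\nabla\Psi(g)\cdot\Delta&=\int_0^1u\cdot(\mu_\tau-\mu_0)\,d\tau\\&=u\cdot z_1-\int_0^1\tau u\cdot\dot z_\tau\,d\tau+O(\eta|u|^2)\\&=u\cdot z_1-G_g(z_1)+O(\eta|u|^2).\end{aligned}$$
Finally, $G_g$ is $\frac13$-strongly convex and $\nabla G_g(z_1)=u+O(\eta|u|)$. So $z_1$ attains the maximum in (5) up to $O(\eta^2|u|^2)$. ∎

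The next lemma bounds the parameters in terms of the moments, with no mixing assumption.

**Lemma 9.** *Let $\|J\|\le\kappa$ and $\operatorname{row}(J)\le\eta\le c$. Suppose $p_{h,J}$ has mean $m$ with $V\succeq\delta I$, and covariance $\Sigma'\preceq(2/\delta)I$ whose off-diagonal rows have norm at most $\rho'$. Then, with constants depending on $\delta$ and $\kappa$:*

1. *$|h_i+J_i\cdot m|\le C$, and $\mathbb E_\pi(a_i(g)-m_i)^2\le C\eta^2$ in the standard decomposition.*
2. *$J\preceq V^{-1}-\Sigma'^{-1}+C\eta I$.*
3. *$\operatorname{row}(J)\le C_1\rho'$.*

*Proof.* (1) The local field $y_i=h_i+J_i\cdot x$ has variance $O(\eta^2)$, and $\mathbb E\tanh y_i=m_i$. Its mean $\bar y_i$ therefore satisfies $\tanh\bar y_i=m_i+O(\eta)$ and is bounded. Next, $g$ and $\mu(g)$ have bounded covariances, so $b_i(g)$ has variance $O(\eta^2)$. Also $\mathbb E a_i(g)=\mathbb E\mu_i(g)+O(\eta)=m_i+O(\eta)$.

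(2) Let $\bar\Gamma=\mathbb E_\pi\Gamma(g)$. Averaging Lemma 6 gives
$$\bar\Gamma-V-VB\bar\Gamma=\mathbb E[(D_g-V)(I+B\Gamma(g))]+O(\eta).$$
The right side is $O(\eta)$, because part 1 gives $\mathbb E|(D_g-V)u|\le C\eta$ for unit vectors $u$. Since $\frac13I\preceq V^{-1}-B\preceq CI$, we obtain
$$\bar\Gamma^{-1}=V^{-1}-B+O(\eta),\qquad\bar\Gamma\succeq cI .$$
Now $\bar\Gamma$ is the error covariance of the best estimate of $x$ from $g$. The best linear estimate has error covariance $(\Sigma'^{-1}+S^2)^{-1}$. Hence $\bar\Gamma^{-1}\succeq\Sigma'^{-1}+S^2$. The claim follows from $B+S^2=J+O(\eta^2)$.

(3) Let $Y=J_i\cdot(x-\mu(g))$. Then $\mathbb EY^2=J_i^T\bar\Gamma J_i\ge c|J_i|^2$. We have $\partial_jY^2=2J_{ij}(Y-J_{ij}x_j)$, so the Poincaré inequality for $\nu_g$ gives $\mathbb EY^4\le C|J_i|^4$. By Hölder's inequality,
$$c|J_i|\le\mathbb E|Y|\le2\,\mathbb E|y_i-\bar y_i| .$$
On the other hand,
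$$\rho'|J_i|\ge\operatorname{Cov}(x_i,y_i)=\mathbb E[(\tanh y_i-\tanh\bar y_i)(y_i-\bar y_i)] .$$
Since $\bar y_i$ is bounded, the integrand is at least $c\big(\sqrt{1+(y_i-\bar y_i)^2}-1\big)$. By Jensen's inequality, the expectation is at least $c|J_i|^2$. ∎

**Lemma 10.** *Let $a,a'\in(-1,1)$ and $w\in(0,1)$, with $|a-a'|\le w(1-|a'|)$. If $|a+z|\le1$, then $z'=(1-w)z$ satisfies $|a'+z'|\le1$ and $\operatorname{kl}(a'+z'\|a')\le\operatorname{kl}(a+z\|a)$.*

*Proof.* For $\tau\in[0,1]$,
$$1\mp(a'+\tau z')=(1-w)\big(1\mp(a+\tau z)\big)+w(1\mp a')\pm(1-w)(a-a')\ge(1-w)\big(1\mp(a+\tau z)\big).$$
Multiply the two inequalities and substitute into
$$\operatorname{kl}(a+z\|a)=z^2\int_0^1\frac{1-\tau}{1-(a+\tau z)^2}\,d\tau .\qquad∎$$

**Lemma 11 (curvature).** *Suppose that $|J_{ij}|\le C$ and $\mathbb E_\theta|h_i+J_i\cdot x|\le C$ for all $i,j$. Then $\nabla^2A\succeq cN^{-4}I$ within distance $1/N$ of $\theta$.*

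*Proof.* By comparison of densities, it suffices to work at $\theta$. Let $\omega^2=\operatorname{Var}(u\cdot t)$. For a pair $i,j$, Markov's inequality shows that both local fields are bounded with probability at least $1/2$. In that case, each value of $(x_i,x_j)$ has conditional probability at least $c$ given the other variables. Thus $|u_{ij}|\le C\omega$.

Conditioning on $x_{-i}$ in the same way gives $|u_i|\le C\omega+N\max_j|u_{ij}|$. So every coordinate of $u$ is $O(N\omega)$, and $|u|\le CN^2\omega$. ∎

## C Stable Models

Fix $\kappa=2/\delta$, $w=\delta^2/32$ and $r=w\delta/8$. For a model with mean $m$, use the standard decomposition to define
$$Q(\theta)=\mathbb E_\pi|\mu(g)-m|_\infty .$$
This is continuous in $\theta$, since $\pi$ is a finite Gaussian mixture and the integrand is bounded and continuous.

**Proposition 12.** *Suppose that $p=p_\theta$ has mean $m$ with $V\succeq\delta I$, and that $J$ is $\delta/2$-stable. Suppose also that*
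$$\|J\|\le\kappa,\qquad\operatorname{row}(J)\le\eta,\qquad\eta^2\log N\le c,\qquad Q(\theta)\le r/4 .$$
*Then $Q(\theta)\le r/8$. Moreover, $p$ satisfies (1) and (4) with constants depending only on $\delta$.*

*Proof.* **Tangent paraboloids.** Let $\mathcal G=\{g:|\mu(g)-m|_\infty\le r\}$. For $g\in\mathcal G$, we have $|a_i(g)-m_i|\le2r\le w(1-|m_i|)$. Lemma 10 and stability give
$$\sum_i\operatorname{kl}(a_i+z_i\|a_i)\ge(1-w)^2\Big(\tfrac12z^TJz+\tfrac\delta4|z|^2\Big)\ge\tfrac12z^TJz+\tfrac\delta8|z|^2 .$$
Since $J-B=S^2+O(\eta^2)$ and $\|S\|^2\le2/\delta^2$,
$$G_g(z)\ge\tfrac12|Sz|^2+\tfrac\delta{16}|z|^2\ge\tfrac12(1+\delta^3/16)|Sz|^2 .$$
The maximum in (5) is therefore at most $|\Delta|^2/(2+\delta^3/8)$. For small $\eta$, there is a constant $\gamma=\gamma(\delta)>0$ such that
$$F(g')\ge F(g)+\nabla F(g)\cdot(g'-g)+\tfrac\gamma2|g'-g|^2\quad\text{for all }g\in\mathcal G,\ g'\in\mathbb R^N. \tag{6}$$

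**The envelope.** The set $\mathcal G$ is closed, and it is nonempty because $Q\le r/4$. Let $\tilde F(g')$ be the supremum of the right side of (6) over $g\in\mathcal G$. Then $\tilde F$ is $\gamma$-strongly convex. Since $\nabla^2F\preceq I$, expanding $F$ about the nearest point of $\mathcal G$ shows that
$$\tilde F\le F\le\tilde F+\tfrac12\operatorname{dist}(\cdot,\mathcal G)^2. \tag{7}$$
Let $\tilde\pi$ be proportional to $e^{-\tilde F}$.

**The envelope adds almost no mass.** Define $\mathcal G_0$ like $\mathcal G$, with $r/2$ in place of $r$. Markov's inequality gives $\pi(\mathcal G_0)\ge1/2$. The two measures are proportional on $\mathcal G$, so $\tilde\pi(\mathcal G)\le2\tilde\pi(\mathcal G_0)$.

By the Lipschitz bound in Lemma 8, $\mathcal G$ contains the $\tau_0$-neighborhood of $\mathcal G_0$, where $\tau_0=c/\eta$. Writing $\tilde\pi(\mathcal G_0)=\Phi(y)$, isoperimetry gives
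$$\Phi(y+\sqrt\gamma\tau_0)\le2\Phi(y).$$
For small $\eta$, we have $\sqrt\gamma\tau_0\ge2$. If $y\le-1$, log-concavity of $\Phi$ would make the ratio $\Phi(y+\sqrt\gamma\tau_0)/\Phi(y)$ at least $\Phi(0)/\Phi(-1)>2$. Hence $y>-1$. A second use of isoperimetry gives
$$\tilde\pi\big(\operatorname{dist}(g,\mathcal G)>\tau\big)\le\zeta e^{-\gamma\tau^2/2}\quad\text{for all }\tau\ge0,\qquad\zeta=e^{-c/\eta^2}. \tag{8}$$
By (7) and (8), the ratio $\int e^{-F}/\int e^{-\tilde F}$ lies in $[1-\zeta,1]$. Therefore
$$e^{-\operatorname{dist}(g,\mathcal G)^2/2}\le\frac{d\pi}{d\tilde\pi}(g)\le\frac1{1-\zeta}\le2. \tag{9}$$

**Conclusions.** We have $\mathbb E_\pi\mu=m$, and (9) bounds the total variation distance between $\pi$ and $\tilde\pi$ by $\zeta$. So under $\tilde\pi$, each $\mu_i$ has mean within $2\zeta$ of $m_i$. It is also sub-Gaussian with variance proxy $C\eta^2$. Thus
$$Q(\theta)\le2\,\mathbb E_{\tilde\pi}|\mu-m|_\infty\le C\eta\sqrt{\log N}+4\zeta\le r/8 .$$

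Next, $p\le2\int\nu_g\,d\tilde\pi$, so Lemma 5 gives $\operatorname{Var}_p\varphi\le C\int\operatorname{Var}_{\nu_g}\varphi\,d\tilde\pi$. Split this integral at distance $\tau$ from $\mathcal G$. On the near part, use (9), the Poincaré inequality for $\nu_g$ and concavity of $\mathcal E$. On the far part, use (8). The result is
$$\operatorname{Var}_p\varphi\le Ce^{\tau^2/2}\mathcal E_p(\varphi)+C\zeta e^{-\gamma\tau^2/2}\sup_g\operatorname{Var}_{\nu_g}\varphi .$$
Bounding the supremum by $\max|\varphi|^2$ gives (1) with $W=e^{\tau^2/2}$. Bounding it by $C\max|\partial\varphi|^2$ and taking $\tau=0$ gives (4), since $\zeta\le C\eta^2$. ∎

## D The Maximum Likelihood Solution

In Theorems 2–4, $\delta I\preceq\Sigma\preceq I/\delta$. For Theorem 2, the upper bound follows by letting $z\to0$ in (2). In particular $\|J^{\rm MF}\|\le1/\delta$.

Since $J^{\rm MF}=\Sigma^{-1}(\Sigma-V)V^{-1}$, its columns have norm at most $\rho/\delta^2$. The matrix $\tilde\Sigma_s=(V^{-1}-sJ^{\rm MF})^{-1}$ has spectrum in $[\delta,1/\delta]$. Also $\tilde\Sigma_s-V=s\tilde\Sigma_sJ^{\rm MF}V$ has columns of norm at most $\rho'=\rho/\delta^3$. So for small $\rho$, the off-diagonal rows of $\Sigma_s$ have norm at most $\rho'$, and
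$$\tfrac\delta2I\preceq\Sigma_s\preceq\tfrac2\delta I,\qquad V^{-1}-\Sigma_s^{-1}=sJ^{\rm MF}+O(\rho). \tag{10}$$

Let $\theta(s)$ solve $\nabla A(\theta)=\bar t_s$, when a solution exists. Thus $\theta(0)=\theta_0$ and $\theta(1)=\theta^*$. If $\rho=0$ the path is constant, so assume $\rho>0$. Set $\eta=(2C_1+1)\rho'$, with $C_1$ from Lemma 9.

**Continuation.** Suppose that finitely many continuous, non-strict inequalities on $(s,\theta(s))$ hold at $s=0$, imply a bound on $\theta(s)$, and imply their own strict versions. The set of $s$ where $\theta(s)$ exists and satisfies them is closed by compactness. It is open because $\nabla A$ is a diffeomorphism onto an open set. So it is all of $[0,1]$.

In both uses below, the inequalities bound $\|J\|$ and include $\operatorname{row}(J)\le\eta$. Lemma 9 then bounds $h$ and improves the row bound to $\eta/2$.

### Proof of Theorem 2, except the running time

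Use the inequalities
$$\|J-sJ^{\rm MF}\|\le\delta/2,\qquad\operatorname{row}(J)\le\eta,\qquad Q(\theta)\le r/4 .$$
At $s=0$ we have $J=0$ and $Q=0$. The zero matrix is $\delta$-stable by (3), and stability is a convex condition. So $sJ^{\rm MF}$ is $\delta$-stable, and $J$ is $\delta/2$-stable.

Proposition 12 gives $Q\le r/8$ and (4). Lemma 6 then gives $D=V+O(\eta)$ and
$$\Sigma_s=V+VJ\Sigma_s+O(\eta).$$
Multiply by $V^{-1}$ on the left and $\Sigma_s^{-1}$ on the right. By (10),
$$J=sJ^{\rm MF}+O(\rho). \tag{11}$$
All three inequalities are now strict. Hence $\theta(s)$ exists on $[0,1]$ and satisfies (1) and (11) throughout. ∎

### Proof of Theorem 3

Here take $\eta=c+c/\delta^2$, which bounds $\operatorname{row}(J^*)$. Use the standard decomposition of $p_{\theta^*}$, and put $w=\sqrt\eta$.

Fix $z$ with $m+z\in[-1,1]^N$. For each $g$, set $z_i'=(1-w)z_i$ if $|a_i(g)-m_i|\le w\delta/4$, and $z_i'=0$ otherwise. Lemma 10 gives
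$$\operatorname{kl}(a_i(g)+z_i'\|a_i(g))\le\operatorname{kl}(m_i+z_i\|m_i).$$
Lemma 9(1) and Chebyshev's inequality give $\mathbb E_\pi|z-z'|\le C\sqrt\eta\,|z|$.

The left side of (5) has nonnegative mean under $\pi$. This follows from $\mathbb E\nabla F=0$, from $\mathbb Ee^{F(g)-F(g+\Delta)}=1$, and from Jensen's inequality. Take $\Delta=Sz$, and bound the maximum below by its value at $z'$. Since $B+S^2=J^*+O(\eta^2)$,
$$0\le\sum_i\operatorname{kl}(m_i+z_i\|m_i)-\tfrac12z^TJ^*z+C\sqrt\eta\,|z|^2 .$$
For small $c$, this shows that $J^{\rm MF}$ is $(-\delta)$-stable. ∎

### Proof of Theorem 4, except the running time

Put $\kappa=200(d+1)/\delta^5$, and use the inequalities
$$-\kappa I\preceq J\preceq sJ^{\rm MF}+\tfrac\delta2I,\qquad\operatorname{row}(J)\le\eta. \tag{12}$$
Lemma 9(2) and (10) improve the upper bound to $sJ^{\rm MF}+C\rho I$. It remains to improve the lower bound.

Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue above $1-\delta/2$. Its rank is at most $d$. Decompose the model with $S=(\Pi J)^{1/2}$, and with $B$ the off-diagonal part of $(I-\Pi)J$. Since $S^2\preceq2J^2$, the removed diagonal is at most $2\eta^2$ in magnitude. So $B\preceq(1-\delta/3)I$ and $\operatorname{row}(B)\le\eta$, and Lemma 7 applies to every $\nu_g$.

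Let $u$ be a unit eigenvector of $B$ with eigenvalue $-\lambda<0$. The matrix $G=(D_g^{-1}-B)^{-1}$ satisfies $G\preceq(I-B)^{-1}\preceq(3/\delta)I$. Hence $u^TGu\le1/\lambda$ and $|Gu|^2\le3/(\delta\lambda)$.

The function $u\cdot\mu(g)$ depends only on $\Pi g$. Its gradient $S\Gamma u$ has squared norm at most $6/(\delta^2\lambda)+O(\eta)$, because $\|S\|^2\le2/\delta$. Also $\operatorname{tr}\operatorname{Cov}(\Pi g)\le5d/\delta^2$. The law of total variance gives
$$\frac\delta2\le u^T\Sigma_su\le\frac1\lambda+\frac{30d}{\delta^4\lambda}+O(\eta).$$
For small $\rho$, this forces $\lambda\le120(d+1)/\delta^5$. Since $J\succeq B-2\eta^2I$, the lower bound in (12) is strict. Hence $\theta(s)$ exists on $[0,1]$.

If $d=0$, Lemma 7 applies to $J$ itself, and (11) follows as before. Conditioning changes the fields and replaces $J$ by a principal submatrix. So Lemma 7 also gives the spectral gap under every conditioning. ∎

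## E Convergence of the Algorithm

We now complete the proofs of Theorems 2 and 4. We may assume that $\epsilon$ is below a small constant.

**Tracking the path.** By Lemmas 9 and 11, $\lambda I\preceq\nabla^2A\preceq LI$ within distance $1/N$ of the path, where $\lambda=cN^{-4}$. Also $|d\bar t_s/ds|\le\sqrt N/\delta^3$, so $|\theta'(s)|\le\sqrt N/(\delta^3\lambda)$.

Put $\epsilon'=\epsilon/(4N)$. Choose $K$ polynomially large, so that consecutive points $\theta(k/K)$ are within $\lambda\epsilon'/(2L)$ of each other. We claim that if every gradient estimate has error at most $\lambda\epsilon'/2$, then
$$|\theta_k-\theta(k/K)|\le\epsilon'\quad\text{for all }k. \tag{13}$$
If this holds at $k-1$, then $\theta_{k-1}$ is within $\epsilon'(1+\lambda/(2L))$ of $\theta(k/K)$. An exact gradient step contracts this distance by $1-\lambda/L$. The error adds at most $\lambda\epsilon'/(2L)$, which proves the claim.

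**Sampling by annealing.** In Theorem 2, and in Theorem 4 with $d=0$, inequality (1) holds along the path. By comparison, it holds at all iterates satisfying (13). Consecutive iterates are within $1/N$, so $\varphi_0=p_{\theta_{j-1}}/p_{\theta_j}$ is at most $e^2$.

Let $\varphi_i$ be the density relative to $p_{\theta_j}$ after $i$ Gibbs updates from $p_{\theta_{j-1}}$. The Gibbs operator is an average of conditional expectations. Hence $\varphi_i\le e^2$ and
$$\operatorname{Var}\varphi_{i+1}\le\operatorname{Var}\varphi_i-\mathcal E(\varphi_i)/N .$$
With (1), this gives
$$\operatorname{Var}\varphi_v\le Ce^{-v/(CNW)}+CW^{-\gamma}.$$
So some $v$ polynomial in $N/\xi$ makes the total variation error of one stage at most $\xi$. The errors of the stages add.

Given the earlier iterates, the $M$ samples are therefore independent, and each is within $K\xi$ of $p_{\theta_{k-1}}$. The bias of the gradient is at most $2NK\xi$. Take $\xi=\lambda\epsilon'/(16NK)$. By Hoeffding's inequality and a union bound, a polynomial $M$ gives the required accuracy at every iteration with probability at least $3/4$. There is room left for rounding to polynomially many bits.

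At the end, $|\theta_K-\theta^*|\le\epsilon'$ and $f(\theta_K)-f(\theta^*)\le L\epsilon'^2/2\le\epsilon$. The log-probabilities of the two models, and of any corresponding conditionals, differ by at most $\epsilon/2$. This proves the sampling claim of Theorem 2. When $d=0$, conditional sampling follows from the spectral gap, since every configuration has probability at least $e^{-CN}$.

**Sampling with $d$ large eigenvalues.** For $d>0$, replace the sampler by the following one, in the manner of [15]. Near the path, $J$ has bounded norm, small rows, and at most $d$ eigenvalues above $1-\delta/2$. By interlacing, so do its principal submatrices. Hence the decomposition from the proof of Theorem 4 applies to the model and to all its conditionals.

Only $\Pi g$ matters. Up to probability $\xi$, it lies in a ball of radius polynomial in $N$ and $\log(1/\xi)$. On this ball, $F$ and $\log\nu_g(x)$ have polynomial Lipschitz constants. So a grid of $(N/\xi)^{O(d)}$ points approximates the mixture to error $O(\xi)$.

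By Lemma 7, Gibbs sampling handles each $\nu_g$ and its conditionals in polynomial time. The reduction from counting to sampling [28] therefore estimates $\Psi$ within $\xi$ at every grid point. Draw a grid point with probability proportional to the estimate of $e^{-F}$, and then sample $\nu_g$. The tracking argument is unchanged. ∎

## F Hardness

**An NP-hard quadratic.** Take a graph on vertices $1,\dots,k-1$ with edge set $E$, and a target size $\ell$ for an independent set. For $\sigma=(\sigma_0,\dots,\sigma_{k-1})$, put $z_j=(1-\sigma_j)/2$ and
$$H(\sigma)=(4z_0-2)\sum_{j\ge1}z_j-4\sum_{ij\in E}z_iz_j-(2\ell-1)z_0 .$$
Then $H(\mathbf 1)=0$, and $H\le-2$ at every other sign vector with $\sigma_0=1$. The maximum over sign vectors with $\sigma_0=-1$ is $2\alpha-2\ell+1$, where $\alpha$ is the independence number. This maximum is at least $1$ on a yes-instance and at most $-1$ on a no-instance.

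**Blocks.** Let $n=2k^{1000}+1$, with asymptotics taken as $k\to\infty$. Fix constants $0<a_0<a_1<1$, and put
$$\beta_0=\beta(a_0),\qquad h_1=\operatorname{artanh}a_1-\beta_0a_1>0 .$$
Consider three kinds of blocks of spins, where $X$ denotes the average spin in a block.

1. $n$ spins with weight $e^{n\beta_0X^2/2}$, conditioned on the sign of $X$. The center is $\pm a_0$.
2. $n$ spins with weight $e^{n\beta_0X^2/2+nh_1X}$. The center is $a_1$.
3. $\lceil n^{11/10}\rceil$ uniform spins. The center is $0$.

In each case, the center is the unique maximizer of energy plus entropy on the allowed range of $X$, and this maximum is nondegenerate. Let $\xi$ be the deviation of $X$ from the center, times the square root of the block size. Stirling's formula shows that $\xi$ is uniformly sub-Gaussian. For the first two kinds, with center $a'$, its variance tends to $(1/(1-a'^2)-\beta_0)^{-1}$. For the third kind, the variance is one.

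Take at most $k+1$ independent blocks, with deviation vector $\xi$. Reweight them by $e^{U(\xi)}$, where
$$|U(\xi)|\le\omega(1+|\xi|^2),\qquad\omega=n^{-1/30}. \tag{14}$$
Call the result a *block distribution*. We have $\mathbb Ee^{c|\xi|^2}\le C^k$ and $\mathbb E|\xi|^8=O(k^4)$. Using $|e^U-1|\le|U|e^{|U|}$ and Cauchy–Schwarz,
$$\mathbb E\big[(1+|\xi|^2)\,|e^U-1|\big]=O(\omega k^2)=o(1).$$
So $\mathbb Ee^U=1+o(1)$, and the reweighting changes the mean and covariance of $\xi$ by $o(1)$.

The event $|U|>1$ has probability $\exp(-n^{\Omega(1)})$ before and after reweighting. Each block can be sampled by enumerating the values of $X$. Accepting with probability $\min(1,e^{U-1})$ therefore samples a block distribution in polynomial time, with error $\exp(-n^{\Omega(1)})$.

Spins are exchangeable within blocks. The correlation matrix thus has eigenvalues $1+o(1)$ on vectors that sum to zero in each block. On block-constant vectors, it is determined by $\operatorname{Cov}(\xi)$. Its eigenvalues there are
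$$\frac1{1-(1-a'^2)\beta_0}+o(1) \tag{15}$$
for the first two kinds of block, and $1+o(1)$ for the third. Means are within $o(1)$ of the centers. Off-diagonal covariances are $O(1/n)$, so $\rho^2=O(N/n^2)=o(N^{-1/2})$.

**From a distribution to a data set.** Draw $N^{25}$ samples from a block distribution. Append all vectors having at most two entries equal to $-1$. The statistics of the appended vectors have full affine span, so $\theta^*$ exists. With high probability, $\bar t$ is within $N^{-9}$ of the true moment vector. The data then lie in $\mathcal D(a,\Lambda)$, with $\rho^2\le N^{-1/2}$, provided that the centers are below $a$ and (15) is below $\Lambda$.

Suppose that $\theta$ has bounded couplings and local fields, and that $|\nabla f(\theta)|\le2N^{-9}$. By Lemma 11, $f>f(\theta)+N^{-11}$ on the sphere of radius $N^{-3}$ about $\theta$. Convexity gives
$$f(\hat\theta)\le f(\theta^*)+N^{-11}\quad\Longrightarrow\quad|\hat\theta-\theta|\le N^{-3}. \tag{16}$$

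**The hard model.** On $k$ groups of $n$ spins, with averages $X=(X_0,\dots,X_{k-1})$, define
$$q(x)\propto\exp\Big(\tfrac{n\beta_0}2\sum_jX_j^2+n^{1/4}H(X/a_0)\Big).$$
This is an Ising model with bounded couplings and local fields. Given the signs $\sigma$ of $X$, it is a block distribution, with
$$U=n^{1/4}\big(H(X/a_0)-H(\sigma)\big)=O(k^2n^{-1/4}|\xi|).$$
Hence $q(\sigma)$ is proportional to $(1+o(1))e^{n^{1/4}H(\sigma)}$. Up to probability $\exp(-n^{\Omega(1)})$, we have $\sigma=\mathbf 1$ on a no-instance and $\sigma_0=-1$ on a yes-instance. A spin in group $0$ therefore has mean $a_0+o(1)$ in the first case and $-a_0+o(1)$ in the second.

### Proof of Theorem 1, part 2

By continuity, choose $a_0<a$ with $\Lambda_{\rm learn}(a_0)<\Lambda$. Let $\theta$ be the parameter vector of $q$. Generate data from the block distribution $q(\cdot\mid\sigma=\mathbf 1)$. Here (15) equals $\Lambda_{\rm learn}(a_0)+o(1)$, so the data lie in $\mathcal D(a,\Lambda)$. Run the supposed FPRAS with $\epsilon=N^{-11}$ to obtain $\hat\theta$.

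On a no-instance, the conditioning has negligible effect. So (16) gives $|\hat\theta-\theta|\le N^{-3}$.

On a yes-instance, the model and the data disagree about the mean of group $0$, so $|\nabla f(\theta)|\ge a_0$. But $\nabla f$ is $N^2$-Lipschitz, and hence $|\nabla f(\hat\theta)|\le\sqrt{2N^2\epsilon}$. It follows that $|\hat\theta-\theta|\ge a_0/(2N^2)>N^{-3}$.

This decides independent set with bounded error. Thus NP ⊆ BPP, which implies NP = RP. ∎

### Proof of Theorem 1, part 4

Since $\Lambda>1/a^2$, we can choose $a_1<a$ close to $a$, and $a_0$ close to zero, such that $(1-(1-a_1^2)\beta_0)^{-1}<\Lambda$. Add a group $x'$ of $\lceil n^{11/10}\rceil$ control spins with average $Y$, and define the Ising model
$$p_\theta(x,x')\propto q(x)\exp\Big(nh_1(1-Y)\sum_j(X_j-a_1)\Big).$$
Its couplings and local fields are bounded. It is a block distribution with $k$ blocks of the second kind and one of the third. Indeed, up to an additive constant, the $H$ term is $O(k^2n^{-1/4}|\xi|)$, and the term involving $Y$ is $O(\sqrt k\,n^{-1/20}|\xi|^2)$. So (14) holds.

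Data generated from $p_\theta$ lie in $\mathcal D(a,\Lambda)$, and (16) gives $|\theta^*-\theta|\le N^{-3}$. All conditional probabilities of $p_{\theta^*}$ and $p_\theta$ therefore agree up to a factor $1+o(1)$.

Now condition on every control spin being $+1$. Then $Y=1$, and the conditional law of $x$ under $p_\theta$ is exactly $q$. A spin in group $0$ equals $+1$ with probability $(1+a_0)/2+o(1)$ on a no-instance and $(1-a_0)/2+o(1)$ on a yes-instance. An estimate within $\epsilon_0=a_0/3$ decides independent set, so again NP = RP. ∎
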